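\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{$\hfill\Box$\vspace{10pt}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Tail}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The Power of Two Drafts:\\ When Creator Competition Prevents Model Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Creators who use generative AI often see several drafts and post one. We add this choice to the content platform model of Chaimanowong (2026), in which revenue falls as a style becomes crowded, and we retrain the generator on the platform's content in every period. With finitely many styles and retraining by the empirical frequencies of $N$ posts, the unregulated platform obeys a dichotomy. If creators sometimes get a second draft, and their noisy previews of different styles have linearly independent laws, then in each period content matches demand exactly, except with probability $e^{-\Omega(N)}$. Otherwise the long-run distortion stays bounded away from zero as $N$ grows. On general content spaces, under a quantitative form of the same condition, the average distortion is at most a constant times the one-step total variation error of the learner, for every learner. We then remove human creators altogether. With exact previews and empirical retraining, and as $T\to\infty$ with $\log T=o(N)$, the distortion vanishes over $T$ generations if nearly all demand is for styles of frequency above $(1+\delta)\log T/(\theta N)$. Here $\theta$ is the survival probability of a branching process, about $0.797$ for two drafts. No compensation scheme can lower this threshold. With a single draft, the threshold is known to be of order $T/N$.
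\end{abstract}

\section{Introduction}

A growing part of what is posted on content platforms is made with generative AI (GenAI), and today's posts are training data for the next model. Training errors are therefore inherited and compounded. Rare styles vanish and the others drift away from what consumers want. This is known as \emph{model collapse} \citep{shumailov}.

\citet{source} places this loop inside a market. The revenue of a post rises with the demand for its style and falls with the supply. Each creator chooses between costly manual work and one free draw from the model. That paper shows that an imperfect model always distorts the unregulated market, exhibits collapse in simulations, and proposes creator compensation as the remedy. A prior question remains: exactly when does a market left to itself collapse? Three lines of work bear on this question.

\emph{Fresh human data:} Retraining can be stabilized by mixing in enough real data \citep{bertrand} or by accumulating data \citep{gerstgrasser}. In Gaussian estimation, even a slowly vanishing share of real data suffices \citep{turgeman}. When each model sees only the output of the previous one, the tail of the distribution is cut \citep{dohmatob}. A symbol then survives for a number of generations roughly proportional to its initial count \citep{suresh}.

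\emph{Verification and curation:} An external verifier or corrector can prevent collapse \citep{feng,gillman}, and a weak one can be boosted \citep{amin}. Users also curate, by choosing among several outputs. \citet{ferbach} show that curation by a fixed reward, without real data, concentrates the model on the maximizers of that reward. Mixing several fixed rewards can preserve several high-reward regions \citep{falahati}. In these works the selection criterion is given from outside.

\emph{Incentives:} When the use of GenAI is a choice, individually rational adoption can lower welfare through collapse \citep{baumann}. In a model of copying facts, \citet{le} finds that the reliability of the model is pinned down by the private cost of learning, and shows when users who check answers offer a way out. The December 2026 revision of \citet{source} studies dynamic compensation, still with one draw per creator.

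In this work we let a creator who uses GenAI receive a random number of drafts, see a possibly noisy preview of each, and post the one she expects to earn the most. She cares about nothing else. Because crowded styles earn less, her choice works against the errors of the model. We obtain three main results.

\begin{itemize}
\item \emph{A characterization} (Theorem \ref{thm:dichotomy}). Take finitely many styles and retrain by empirical frequencies. The long-run distortion vanishes as the training set grows if and only if a second draft has positive probability and the preview laws of the styles are linearly independent. The single-draft model always falls on the collapsing side.

\item \emph{A guarantee for every learner} (Theorem \ref{thm:any}). On general content spaces, under a quantitative form of this condition, training errors do not accumulate. If each retraining has total variation error at most $\eps$, then the distortion and the share of human content are both $O(\eps)$ on average. Against worst-case errors on a continuous space, no regulation of the creators improves their sum by more than a constant factor.

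\item \emph{A sharp threshold without human content} (Theorem \ref{thm:threshold}). Suppose previews are exact, each model is the empirical distribution of $N$ posts, and nobody creates manually. Competition lowers the frequency that a style needs in order to last $T$ generations from order $T/N$ to $\log T/(\theta N)$. This holds as $T\to\infty$ with $\log T=o(N)$, provided styles near or below that frequency carry vanishing demand. A regulator who dictates every creator's choice faces the same constant $\theta$. For uniform demand, the market is exactly optimal at every $N$ and $T$ (Proposition \ref{prop:exact}).
\end{itemize}

Our market is that of \citet{source}, which is related to \citet{yao}, and the choice among drafts follows \citet{ferbach}. The difference from the latter is that our reward is an equilibrium price. Several of our tools have precedents. Correcting a generator by a density ratio is the idea of discriminator rejection sampling \citep{azadi}. Selecting among drafts so as to match a target law appears in speculative decoding \citep{sun}. The exponential gain from a second choice recalls balanced allocations \citep{azar}, and it is classical that selection favoring rare types prolongs their survival \citep{takahata}. We use a potential game formulation \citep{sandholm}, the observability constant of \citet{evendar}, the logarithmic function behind the competitive exclusion principle \citep{levin}, and potential ancestors in the sense of \citet{krone}. To our knowledge, the three results above are new.

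\section{Model}

The space of styles $\X$ is either a countable set or a Borel subset of a Euclidean space. Integrals are taken with respect to counting measure or Lebesgue measure. For a density $q$ we write $q(A)=\int_Aq$, and $\TV(q,q')=\frac12\int|q-q'|$. Pointwise statements hold almost everywhere, and $\infty\cdot0=0$.

\subsection{Basic Setups}

Consumers and creators each have unit mass, and both are spread over $\X$ with a probability density $p>0$. Every creator makes one post. Creator $x$ can work manually, which costs $c>0$ and yields a post of style $x$. She can instead use a GenAI model with probability density $g$, at no cost. An outside option worth zero would never be used, so we omit it.

Let $q$ be the density of posts. As in \citet{source}, for parameters $\alpha,\gamma\in(0,1)$, a post of style $y$ pays its creator $(1-\gamma)v(y;q)$ and the platform earns $R(q)$, where
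\[
v(y;q):=\left(\frac{p(y)}{q(y)}\right)^{\alpha},\qquad R(q):=\gamma\int p^\alpha q^{1-\alpha}.
\]
We measure creators' payoffs in units of $1-\gamma$, so that manual work costs $b:=c/(1-\gamma)$. The \emph{distortion} of $q$ is $\Delta(q):=\TV(q,p)$. The standard comparisons between Hellinger-type divergences and total variation give
\begin{equation}\label{eq:revenue}
\gamma\min\{\alpha,1-\alpha\}\,\Delta(q)^2\le\gamma-R(q)\le\gamma\,\Delta(q).
\end{equation}
Thus revenue is close to its maximum $\gamma$ exactly when the distortion is small.

\subsection{Drafts and Previews}

A creator who has chosen GenAI receives $D\ge1$ independent drafts $y_1,\dots,y_D\sim g$. The number $D$ is random and independent of the drafts. We write
\[
d:=\E D<\infty,\qquad\rho:=\Pb[D\ge2].
\]
For each draft she observes an independent \emph{preview} $\sigma_j\sim M(\cdot\,|\,y_j)$, where $M$ is a Markov kernel into a standard Borel space. Previews are \emph{exact} if $\sigma_j=y_j$. A \emph{selection rule} picks one draft, possibly at random, on the basis of $(\sigma_1,\dots,\sigma_D)$. Let $\Sel(g)$ be the set of densities of the posted draft under all selection rules. The model of \citet{source} is the case $\rho=0$, in which $\Sel(g)=\{g\}$.

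For $\nu\in L^1(\X)$, let $M\nu:=\int M(\cdot\,|\,y)\nu(y)\,dy$. For a bounded function $a$ of the preview, let $M^*a(y):=\E[a(\sigma)\,|\,y]$. The \emph{observability} of the previews is
\[
\eta:=\inf\left\{\frac{\|M\nu\|_1}{\|\nu\|_1}\ :\ \nu\ne0,\ \int\nu=0\right\}\in[0,1],
\]
where $\|\cdot\|_1$ is the total mass of the absolute value. Exact previews have $\eta=1$. On a finite space, $\eta>0$ if and only if the laws $M(\cdot\,|\,y)$, $y\in\X$, are linearly independent.

\subsection{Retraining and Regulation}

Before GenAI, content has density $q_0:=p$. In period $t\ge1$ a \emph{learner} releases a model $g_t$, which may depend on the past in any way. New creators then produce content $q_t$, of which a share $h_t$ is manual. We write
\[
\eps_t:=\TV(g_t,q_{t-1}),\qquad\Delta_t:=\Delta(q_t).
\]
Since $|\Delta(g_t)-\Delta_{t-1}|\le\eps_t$, statements about content carry over to the models. The \emph{empirical learner} takes $g_t$ to be the empirical distribution of $N$ independent samples from $q_{t-1}$. It is the discrete model of \citet{shumailov} and \citet{suresh}.

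A \emph{regulated path} is one on which a regulator, who knows $p$, $g_t$ and the whole past, dictates who works manually and which selection rule the others use. Compensation acts only through these choices. A lower bound for regulated paths therefore covers every compensation scheme, with or without an AI detector. The regulator cannot delete posts or alter the learner.

\subsection{Summary and Equilibrium Concept}

In each period the model is released, creators choose between manual work and GenAI, the GenAI users select among their drafts, and revenue is paid. Creators live for one period and receive no compensation.

\begin{definition}\label{def:eq}\normalfont
Let $0\le k\le p$ be the density of manual content, $h:=\int k$, $f\in\Sel(g)$ and $q:=k+(1-h)f$. Put $v:=v(\cdot;q)$ and $u:=\int vf$. The pair $(k,f)$ is a \emph{mean field equilibrium} if
\begin{enumerate}
\item $u\ge\int vf'$ for every $f'\in\Sel(g)$;
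\item $k=p$ where $v>u+b$, and $k=0$ where $v<u+b$.
\end{enumerate}
On a \emph{pure-AI platform} manual work is unavailable: $k=0$ and the second condition is dropped. An \emph{equilibrium path} has an equilibrium for $g_t$ in every period $t$.
\end{definition}

\subsection{Discussion and Comments}

Creators need to know the expected revenue of a draft given its preview, but not $p$ or $g$. Proposition \ref{prop:trial} replaces even this knowledge by the reaction of one consumer. Outside information does enter our loop, through consumer engagement. The question is whether creators pass enough of it on without being paid to do so.

We keep the assumptions of \citet{source} that demand is fixed, that creators form a continuum, and that consumers do not substitute between styles. We also take drafts to be free. This fits interfaces that return several outputs for each prompt.

\section{Single-Period Equilibrium}

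We first record what selection can do. It reweights the model by functions of the form $M^*a$, and every small reweighting of this form is available.

\begin{lemma}\label{lem:select}
The set $\Sel(g)$ is convex, is weakly compact in $L^1$, and contains $g$. Every $f\in\Sel(g)$ equals $g\,M^*a$ for some $0\le a\le d$. Conversely, if $|a|\le\rho/2$, then $g\,(1+M^*a-\int gM^*a)\in\Sel(g)$.
\end{lemma}

\begin{lemma}\label{lem:eq}
With or without manual work, an equilibrium exists, and its content density $q=:Q(g)$ is unique. We have $Q(g)=p$ if and only if $p\in\Sel(g)$, and in that case $h=0$. When manual work is available, every equilibrium satisfies
\begin{equation}\label{eq:floor}
v\le u+b,\qquad u+bh=\int vq\le1.
\end{equation}
\end{lemma}

For two drafts and exact previews, take $a=p/g-1$. It follows that $Q(g)=p$ whenever $2/3\le g/p\le2$. So the conclusion of \citet{source} that every imperfect model distorts the market depends on there being no effective choice of draft. The lemma alone says little about the long run, because retraining can move the model out of this region and can delete styles altogether.

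\section{Equilibrium Analysis with Retraining}

Manual work is available throughout this section.

\subsection{Arbitrary Learners}

Define
\[
\Lambda:=\frac{(1+b)^{1/\alpha}-1}{b},\qquad C:=\frac{(1+b)\Lambda d}{\rho\eta}.
\]

\begin{theorem}[Training Errors Do Not Accumulate]\label{thm:any}
For every learner and every $T$, each equilibrium path satisfies
\begin{equation}\label{eq:human}
\sum_{t=1}^Th_t\le\Big(1+\frac1b\Big)\sum_{t=1}^T\eps_t.
\end{equation}
If $\rho\eta>0$, then also
\begin{equation}\label{eq:main}
\sum_{t=1}^T\Delta_t\le C\sum_{t=1}^T\eps_t
\qquad\text{and}\qquad
\Delta_T\le C\sum_{t=1}^T\Big(\frac{C}{1+C}\Big)^{T-t}\eps_t.
\end{equation}
\end{theorem}

The bounds hold path by path, and the errors may be biased or adversarial. The constants involve neither $p$ nor the dimension. For $\alpha=1/2$, $b=1$, two drafts and exact previews, errors of size $\eps$ give an average distortion of at most $12\eps$ and an average human share of at most $2\eps$. For comparison, mixing in a fixed share $h$ of representative human data gives the recursion $\Delta_t\le(1-h)(\Delta_{t-1}+\eps)$. Its fixed point is of order $\eps$ only when $h$ is bounded away from zero.

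The proof follows a truncated version of the platform's revenue loss. Retraining raises this potential by at most $(1+b)\eps_t$. The market then lowers it by at least the extra revenue that creators earn over posting a blind draw. With informative previews, that extra revenue is small only if the distortion is small. Human creators put a floor under every style, and selection moves supply from that floor back to demand.

\begin{proposition}[Tightness]\label{prop:tight}
\leavevmode
\begin{enumerate}
\item Let $D\in\{1,2\}$. For all $\alpha$, $b$ and $\rho,\eta\in(0,1]$, the first bound in (\ref{eq:main}) fails on some two-style instance if $C$ is replaced by $C/(2+2/b)$.
\item Let $p$ be atomless and $\eps\in(0,1)$. There is a learner with $\eps_t\le\eps$ against which every regulated path has $\Delta_t+h_t\ge\eps$ for all $t\ge1$. There is also such a learner against which every path without manual content has $\Delta_t\ge1-(1-\eps)^t$.
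\end{enumerate}
\end{proposition}

Selection need not rely on forecasts. Fix $0<\omega\le1/(1+b)$ and consider \emph{trial posting}. A creator with $D\ge2$ shows her first draft $y$ to one consumer, who likes it with probability $\min\{1,\omega v(y;q)\}$. She posts that draft if it is liked, and otherwise posts her second draft unseen. An equilibrium now consists of this rule and the second condition of Definition \ref{def:eq}.

\begin{proposition}\label{prop:trial}
Let $\rho>0$. Under trial posting, an equilibrium exists when $\X$ is finite. On any $\X$ and for any learner, every equilibrium path satisfies (\ref{eq:human}) and
\[
\sum_{t=1}^T\Delta_t\le\frac{(3+1/b)\Lambda d}{\rho\omega}\sum_{t=1}^T\eps_t.
\]
\end{proposition}

\subsection{When the Market Collapses}

We return to selection by previews. On a finite space the condition $\rho\eta>0$ is also necessary, and unbiased sampling noise is enough to show it.

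\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $2\le|\X|<\infty$ and use the empirical learner. There are constants $c_0>0$ and $N_0$, depending only on $p,\alpha,b,M$ and the law of $D$, such that the equilibrium path satisfies the following for all $N\ge N_0$.
\begin{enumerate}
\item If $\rho\eta>0$, then $\Pb[q_t\ne p]\le e^{-c_0N}$ for every $t$.
\item If $\rho\eta=0$, then $\frac1T\sum_{t=1}^T\E\Delta_t\ge c_0$ for every $T\ge N$.
\end{enumerate}
\end{theorem}

In the first case, no compensation scheme can raise expected profit per period by more than $\gamma e^{-c_0N}$. In the second case, (\ref{eq:revenue}) shows that the platform loses a fixed share of its revenue however large the training set is. The reason is that some contrast between styles is invisible to the creators. Selection leaves that contrast unchanged to first order, so it performs a random walk. Human creators do not respond until the distortion is large enough to cover their cost.

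\section{Pure-AI Platform}

By (\ref{eq:human}), accurate learners leave little room for manual work. We now ask what happens if it disappears. In this section $\X$ is countable, previews are exact, $\rho>0$, the learner is empirical, and neither the market nor the regulator can use manual work. A style that is missing from one training sample is then lost forever.

Since $d>1$, there is a unique $\theta\in(0,1)$ with
\[
\theta=1-e^{-d\theta}.
\]
It is the survival probability of a branching process with Poisson$(d)$ offspring. We let $N\to\infty$ and $T=T_N\to\infty$ with $\log T=o(N)$. The law of $D$ is fixed, while $\X$ and $p$ may vary with $N$. Define
\[
L:=\frac{\log T}{\theta},\qquad\Tail(z):=\{y\in\X:Np(y)\le zL\}.
\]

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item Suppose $p(\Tail(1+\delta))\to0$. Then on the equilibrium path $\max_{t\le T}\Delta_t\to0$ in probability. Moreover,
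\[
\inf_{y\notin\Tail(1+\delta)}\Pb[q_T(y)>0]\to1,\qquad\sup_{y\in\Tail(1-\delta)}\Pb[q_T(y)>0]\to0.
\]
\item For every $p$ and every regulated path,
\[
\frac1T\sum_{t=1}^T\E\Delta_t\ge\Big(\frac\delta4-o(1)\Big)\,p(\Tail(1-\delta)),
\]
where the $o(1)$ term depends on neither $p$ nor the regulator.
\end{enumerate}
\end{theorem}

A style that has become scarce wins almost every comparison it enters. Its count therefore grows like a branching process with mean $d$, which is the fastest growth a regulator could arrange. Starting from its usual level, the style dies out with probability roughly $e^{-\theta Np(y)}$ per generation. A regulator can protect a rarer style only by oversupplying it, and oversupply is itself a distortion.

For uniform demand, the optimality of the market is exact. Recall that $q\prec q'$ if, for each $j$, the $j$ smallest coordinates of $q$ sum to at least the $j$ smallest coordinates of $q'$. A function $\ell$ on the simplex is \emph{Schur-convex} if $q\prec q'$ implies $\ell(q)\le\ell(q')$. For uniform $p$, examples are the distortion, the revenue loss and the number of extinct styles.

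\begin{proposition}\label{prop:exact}
Let $p$ be uniform on a finite set. For all $N$ and $T$ and all Schur-convex $\ell_1,\dots,\ell_T$, the equilibrium path minimizes $\E\sum_{t=1}^T\ell_t(q_t)$ over regulated paths.
\end{proposition}

\section{Examples}

\subsection{A Two-Level Model}

We take an example from \citet{source}. Let $\alpha=1/2$ and $b=1$, and let $p$ be uniform on $[0,1]$. Let $g$ equal $\underline g\le1$ on the right half and $2-\underline g$ on the left half. With one draft and $\underline g=0.4$, nobody works manually and $Q(g)=g$. The distortion therefore persists even under error-free retraining.

With two drafts and exact previews, the right half can receive a share of up to $1-(1-\underline g/2)^2$ of the posts. Hence $Q(g)=p$ exactly when $\underline g\ge2-\sqrt2\approx0.586$. From $\underline g=0.4$, the density on the right half rises to $0.72$ in the first period. After one error-free retraining, the distortion is zero.

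\subsection{A Hidden Attribute}

Let a style consist of one of finitely many subjects and one of two textures. If previews reveal only the subject, then $\eta=0$. By Theorem \ref{thm:dichotomy}, no number of drafts makes the long-run distortion vanish. If previews also give a guess of the texture that is right $51\%$ of the time, then $\eta=0.02$. Any positive chance of a second draft now puts the platform in the first case of the theorem.

\subsection{Uniform and Zipf Demand}

Consider a pure-AI platform with $K\to\infty$ equally popular styles. By Theorem \ref{thm:threshold}, the training set needed for vanishing distortion over $T$ generations has size $(1+o(1))K\log T/\theta$. This is about $1.255\,K\log T$ for two drafts and $1.020\,K\log T$ for four. With one draft, a style needs an initial count of order $T$ to survive \citep{suresh}, so the requirement is at least of order $KT$.

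For heavy-tailed demand we obtain a scaling law with its constant.

\begin{proposition}\label{prop:zipf}
In the setting of Theorem \ref{thm:threshold}, let $p$ be fixed on $\{1,2,\dots\}$ with $p(y)\sim p_0y^{-\beta}$, where $\beta>1$. On the equilibrium path, the demand for extinct styles satisfies, in probability,
\[
p\{y:q_T(y)=0\}=(1+o(1))\,\frac{p_0^{1/\beta}}{\beta-1}\Big(\frac{\log T}{\theta N}\Big)^{1-1/\beta}.
\]
\end{proposition}

\section{Conclusion}

In a market that pays less for crowded styles, collapse depends on what creators can tell apart and choose between. With finitely many styles and empirical retraining, a possible second draft and linearly independent previews are necessary and sufficient for the long-run distortion to vanish. Within this model, the case for compensation as a cure for collapse rests on the attributes that creators cannot see or select. Avoiding collapse also does not preserve human creation, whose share is at most proportional to the training error in either case.

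Our results without human creators assume exact previews and the empirical learner. The sharp threshold under noisy previews remains open. It would also be useful to allow substitution between styles, and demand that adapts to what is posted.

\appendix
\begin{center}{\Large Appendix}\end{center}
\section{Omitted Proofs}

We write $\F_t$ for the history up to the end of period $t$.

\subsection{Proof of Lemma \ref{lem:select}}
\begin{proof}
Posting the first draft gives $g$, and mixing rules gives convexity. A rule is a family of $[0,1]$-valued functions of the previews that sum to one for each value of $D$. The rules therefore form a product of weak-$*$ compact sets. For bounded $\psi$, the number $\int\psi f$ depends continuously on the rule. Hence $\Sel(g)$ is weakly compact.

Given a rule, set
\[
a(\sigma):=\sum_n\Pb[D=n]\sum_{j\le n}\Pb[\text{draft $j$ is posted}\mid D=n,\ \sigma_j=\sigma]\in[0,d].
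\]
The other previews are independent of $(y_j,\sigma_j)$, so $f=g\,M^*a$.

The converse is trivial if $\rho=0$. Otherwise, when $D\ge2$, post the first draft with probability $\frac12+\frac{a(\sigma_1)-a(\sigma_2)}{2\rho}$ and the second with the remaining probability. Given $D\ge2$, the post has density $g\,(1+(M^*a-\int gM^*a)/\rho)$. Averaging over $D$ gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:eq}}
\begin{proof}
By Lemma \ref{lem:select}, the feasible pairs $(k,q)$ form a convex, weakly compact subset of $L^1\times L^1$. The function
\[
\Psi(k,q):=\frac1{1-\alpha}\int p^\alpha q^{1-\alpha}-b\int k
\]
is concave, and it is norm continuous by H\"older's inequality. It is thus weakly upper semicontinuous and attains its maximum. By monotone convergence, its derivative at $(k,q)$ toward a feasible $(k',q')$ is
\[
\Big(\int vq'-bh'\Big)-\Big(\int vq-bh\Big),\qquad v=v(\cdot;q).
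\]
So $(k,q)$ maximizes $\Psi$ if and only if it maximizes the creators' total profit $\int(v-b)k'+(1-h')\int vf'$ with $v$ held fixed. This is Definition \ref{def:eq}. Strict concavity in $q$ gives uniqueness.

If $q=p$, then $v=u=1$, so $k=0$ and $p=f\in\Sel(g)$. Conversely, if $p\in\Sel(g)$, then $(0,p)$ is an equilibrium.

The proof of (\ref{eq:floor}) uses only the second equilibrium condition. H\"older's inequality gives $\int vq\le1$. Hence $u$ is finite: $(1-h)u\le1$ if $h<1$, and $u=1$ if $h=1$. Suppose $v>u+b$ on a set of positive measure. On that set $q\ge k=p$, so $v\le1$, and therefore $u+b<1$. Then $v\le1$ everywhere, which forces $q=p$ and $u=1$. This is a contradiction. So $v\le u+b$, with equality where $k>0$, and $\int vq=h(u+b)+(1-h)u=u+bh$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}
\begin{proof}
Define a convex function $F\ge0$ on $[0,\infty)$ by $F(1)=0$ and $F'(x)=1-\min\{x^{-\alpha},1+b\}$. Let $\Phi(q):=\int pF(q/p)$. Since $-b\le F'\le1$, any two probability densities satisfy
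\begin{equation}\label{eq:lip}
|\Phi(q)-\Phi(q')|\le(1+b)\TV(q,q').
\end{equation}

\emph{Part 1 (The market lowers the potential):} Fix a period and drop the index $t$. Let $\bar v:=\int vg$ and $G:=u-\bar v\ge0$. By (\ref{eq:floor}), $\bar v\le u\le1$ and $v\le1+b$. In particular $F'(q/p)=1-v$. Convexity and (\ref{eq:floor}) give
\begin{equation}\label{eq:descent}
\Phi(g)-\Phi(q)\ge\int(1-v)(g-q)=\int vq-\bar v=bh+G.
\end{equation}
By (\ref{eq:lip}), $\Phi(g_t)\le\Phi(q_{t-1})+(1+b)\eps_t$. We sum over $t$ and use $\Phi(q_0)=0\le\Phi(q_T)$ to get
\begin{equation}\label{eq:budget}
\sum_{t=1}^T(bh_t+G_t)\le(1+b)\sum_{t=1}^T\eps_t.
\end{equation}
This proves (\ref{eq:human}).

\emph{Part 2 (Distortion implies a gain):} Let $\hat v(\sigma):=\E[v(y)\,|\,\sigma]$ for $y\sim g$, and let $\nu:=(v-\bar v)g$. Consider the rule that posts the second draft if there is one and $\hat v(\sigma_2)>\bar v$, and otherwise posts the first. The equilibrium rule is at least as good, so
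\[
G\ge\rho\,\E(\hat v(\sigma)-\bar v)_+=\frac\rho2\|M\nu\|_1\ge\frac{\rho\eta}2\|\nu\|_1=\rho\eta\int(v-\bar v)_+g\ge\rho\eta\int(v-1)_+g.
\]
By convexity, $z^{1/\alpha}-1\le\Lambda(z-1)$ for $z\in[1,1+b]$. Since $q\le k+dg$,
\begin{equation}\label{eq:tv}
\Delta(q)=\int(v^{1/\alpha}-1)_+q\le\Lambda\Big(bh+d\int(v-1)_+g\Big).
\end{equation}
Together these give $(1+b)\Delta(q)\le C(bh+G)$. With (\ref{eq:budget}), this is the first bound in (\ref{eq:main}).

\emph{Part 3 (Contraction):} By (\ref{eq:lip}), Part 2 and (\ref{eq:descent}),
\[
\Phi(q_t)\le(1+b)\Delta_t\le C\big(\Phi(g_t)-\Phi(q_t)\big).
\]
Hence $\Phi(q_t)\le\kappa\Phi(g_t)$ with $\kappa:=C/(1+C)$. By induction,
\begin{equation}\label{eq:forget}
\Phi(g_T)\le(1+b)\sum_{t=1}^T\kappa^{T-t}\eps_t.
\end{equation}
Since $(1+b)\Delta_T\le C\Phi(g_T)$, the second bound follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}
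\begin{proof}
\emph{Part 1:} Let $\X=\{1,2\}$, and let a preview name the true style with probability $(1+\eta)/2$ and the other style otherwise. Its observability is $\eta$. Let $g_t(1)=s$ for all $t$. The rule that favors the preview ``$1$'' gives $q(1)=s+\rho\eta s(1-s)$. Choose $p(1):=rq(1)$, where $1<r<(1+b)^{1/\alpha}$ and $s$ is small.

Then $v(1)=r^\alpha>1>v(2)$, so this rule is optimal. As $s\to0$ we have $u\to1$, so $v<u+b$ and nobody works manually. Thus $q_t=q$ and $\Delta_t=(r-1)q(1)$ for all $t\ge1$, while $\eps_t=\rho\eta s(1-s)$ for $t\ge2$. Let $T\to\infty$, then $s\to0$, then $r\to(1+b)^{1/\alpha}$. The ratio $\sum\Delta_t/\sum\eps_t$ tends to
\[
b\Lambda\,\frac{1+\rho\eta}{\rho\eta}=C\cdot\frac b{1+b}\cdot\frac{1+\rho\eta}{1+\rho}>\frac C{2+2/b}.
\]

\emph{Part 2:} Choose a set $A$ with $p(A)=\eps$ on which $q_{t-1}/p$ takes its lowest values. Then $q_{t-1}(A)\le\eps$. Let $g_t$ be $q_{t-1}$ conditioned on $A^c$, so that $\eps_t=q_{t-1}(A)\le\eps$. Only manual posts can lie in $A$, so $\Delta_t\ge p(A)-q_t(A)\ge\eps-h_t$.

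For the last claim, choose $A$ in the same way with $p$ conditioned on $\{q_{t-1}>0\}$. Without manual content, $p\{q_t>0\}\le(1-\eps)\,p\{q_{t-1}>0\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:trial}}
\begin{proof}
With $l:=\min\{1,\omega v\}$, the posted draft has density $f=g\,(1+\rho(l-\int lg))\le dg$.

For finite $\X$, this $f$ is continuous in $q$, and so is $\tilde v:=\min\{v,1+2b\}$. Map $q$ to the set of all $k+(1-h)f$ in which $k$ satisfies the second equilibrium condition for $\tilde v$ and $\tilde u:=\int\tilde vf$. Kakutani's theorem gives a fixed point. There, the argument for (\ref{eq:floor}) shows that $\tilde v\le\tilde u+b\le1+b$. The truncation is therefore inactive, and the fixed point is an equilibrium.

On any $\X$, an equilibrium satisfies (\ref{eq:floor}). Hence $l=\omega v$ and $G=\rho\omega\Var_g(v)\ge0$. So (\ref{eq:budget}), (\ref{eq:human}) and (\ref{eq:tv}) still hold, and $\bar v\le1$. For $A:=\{v_t>1\}$,
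\[
\rho\omega\int(v_t-1)_+g_t\le f_t(A)-g_t(A)\le q_t(A)-g_t(A)+h_t\le\Delta_{t-1}+\eps_t-\Delta_t+h_t.
\]
The last step uses $p(A)-q_t(A)=\Delta_t$ and $p(A)-g_t(A)\le\Delta_{t-1}+\eps_t$. The right-hand sides sum to at most $(2+1/b)\sum\eps_t$. Substituting this and (\ref{eq:human}) into (\ref{eq:tv}), and using $1+b\le d/(\rho\omega)$, gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}
\begin{proof}
The potential $\Phi$ is continuous on the simplex and vanishes only at $p$. Its small sublevel sets are therefore small neighborhoods of $p$.

\emph{Part 1 ($\rho\eta>0$):} A vector $\nu$ is orthogonal to the range of $M^*$ exactly when $M\nu=0$. So $M^*$ maps onto $\mathbb R^{\X}$ and has a bounded linear right inverse. For $g$ near $p$ we can thus write $p/g-1=M^*a$ with $|a|\le\rho/2$. By Lemmas \ref{lem:select} and \ref{lem:eq}, there is $\varphi_0>0$ such that $\Phi(g)\le\varphi_0$ implies $Q(g)=p$.

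Every error is at most $1$. By (\ref{eq:forget}), there are constants $m$ and $\eps_*>0$ such that $\Phi(g_t)\le\varphi_0$ whenever the last $\min\{m,t\}$ errors are at most $\eps_*$. Hoeffding's inequality and a union bound over subsets of $\X$ give
\[
\Pb[q_t\ne p]\le m\,2^{|\X|}e^{-2N\eps_*^2}.
\]

\emph{Part 2 ($\rho\eta=0$):} Implicit constants depend only on the primitives, and $|\cdot|$ is the Euclidean norm. There is a unit vector $\nu$ with $\sum_y\nu(y)=0$ and
\begin{equation}\label{eq:blind}
\sum_y\nu(y)\frac{f(y)}{g(y)}=0\qquad\text{for all }g>0\text{ and }f\in\Sel(g).
\end{equation}
If $\rho=0$, any zero-sum unit vector works. If $\eta=0$, take $\nu$ with $M\nu=0$ and use Lemma \ref{lem:select}. Define
\[
H(q):=\sum_y\nu(y)\log\frac{q(y)}{p(y)}.
\]

Choose $\varphi_0>0$ so that $\Phi(q)\le\varphi_0$ implies $p/2\le q\le2p$ and $|v(y;q)-1|<b/2$ for all $y$. On this convex set, $\Phi$ is strongly convex and $H$ has bounded first and second derivatives. Suppose $\Phi(g)\le\varphi_0$ and $q=Q(g)$. By (\ref{eq:descent}), $\Phi(q)\le\varphi_0$. Hence $v<u+b$, nobody works manually, and $q\in\Sel(g)$. Strong convexity adds a positive multiple of $|q-g|^2$ to the right-hand side of (\ref{eq:descent}). By (\ref{eq:blind}), the first-order term of $H(q)-H(g)=\sum\nu\log(q/g)$ vanishes. Therefore
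\begin{equation}\label{eq:conserve}
|H(q)-H(g)|=O(|q-g|^2)=O(\Phi(g)-\Phi(q)).
\end{equation}

Now run the Markov chain $(q_t)$ for $n$ periods from an arbitrary state $q_0$. Let $s:=n/N\le\varphi_0$, and suppose first that $\Phi(q_0)\le s$. The noise $\xi_t:=g_t-q_{t-1}$ has conditional mean zero and $\E[|\xi_t|^2\,|\,\F_{t-1}]\le1/N$. Since $F'$ is Lipschitz, there is a constant $B$ with
\[
\E[\Phi(g_t)\,|\,\F_{t-1}]\le\Phi(q_{t-1})+B/N.
\]
This has two consequences. First, by telescoping, the nonnegative variable
\[
Y:=\sum_{t=1}^n\big(|\xi_t|^2+\Phi(g_t)-\Phi(q_t)\big)
\]
has $\E Y=O(s)$. Second, $\Phi(g_t)+B(n-t)/N$ is a nonnegative supermartingale for $1\le t\le n$. Let $S$ be the first $t\ge1$ with $\Phi(g_t)>\varphi_0$. The maximal inequality gives $\Pb[S\le n]=O(s)$.

Define
\[
Z:=\sum_{t=1}^n\mathbf 1[S\ge t]\sum_y\frac{\nu(y)}{q_{t-1}(y)}\,\xi_t(y).
\]
By Taylor's theorem and (\ref{eq:conserve}), on $\{S>n\}$ we have $|H(q_n)-H(q_0)-Z|=O(Y)$.

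Given $\F_{t-1}$ and $S\ge t$, the $t$-th term of $Z$ is an average of $N$ independent, bounded, centered variables. Each has variance $\sum\nu^2/q_{t-1}\ge1$. Thus $\E Z^2\ge s\,\Pb[S>n]\ge s/2$ for small $s$. Each term has fourth moment $O(N^{-2})$, so Burkholder's inequality gives $\E Z^4=O(s^2)$. By the Paley--Zygmund inequality, $\Pb[|Z|\ge\sqrt s/2]\ge c_1$ for a constant $c_1>0$. By Markov's inequality, the $O(Y)$ term exceeds $\sqrt s/4$ with probability $O(\sqrt s)$.

So there is a constant $s_0\le\min\{1/2,\varphi_0\}$ such that, for $s\le s_0$,
\[
\Pb\big[S>n,\ |H(q_n)-H(q_0)|\ge\sqrt s/4\big]\ge c_1/2.
\]
On $\{\Phi\le\varphi_0\}$ we have $|H|=O(\Delta)$. Hence $\Delta(q_0)+\E\Delta(q_n)\ge c_2\sqrt s$ for a constant $c_2>0$. If instead $\Phi(q_0)>s$, then $\Delta(q_0)\ge s/(1+b)$ by (\ref{eq:lip}).

Take $n=\lfloor s_0N\rfloor$, so that $s\in[s_0/2,s_0]$ for large $N$. By the Markov property, $\E\Delta_t+\E\Delta_{t+n}\ge c_3$ for all $t$ and a constant $c_3>0$. For $T\ge N\ge2n$, summing over $1\le t\le T-n$ gives $\sum_{t=1}^T\E\Delta_t\ge c_3T/4$.
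\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

Let $\phi(s):=1-\E(1-s)^D$. Its derivative $\phi'(s)=\E[D(1-s)^{D-1}]$ is continuous on $[0,1]$, with $\phi'(0)=d$ and $\phi'(1)=1-\rho$. Also $\phi(s)\ge s+\rho s(1-s)$. A creator can post in a set $A$ only if she has a draft there, so
\begin{equation}\label{eq:cap}
f(A)\le\phi(g(A))\qquad\text{for all }f\in\Sel(g).
\end{equation}
In equilibrium she posts a draft with the smallest ratio $q/p$. Hence $q=Q(g)$ satisfies
\begin{equation}\label{eq:level}
q(A)=\phi(g(A))\qquad\text{whenever }A=\{q/p<z\}\text{ or }A=\{q/p\le z\}.
\end{equation}

\begin{lemma}\label{lem:local}
For each $\zeta\in(0,1)$ there is $\tau>0$, depending only on $\zeta$ and the law of $D$, with the following property. If $q=Q(g)$ and $\Delta(q)\le\tau$, then for every $y$,
\[
(1-\zeta)\min\{p(y),d\,g(y)\}\le q(y)\le\max\{(1+\zeta)p(y),(1-\rho/2)g(y)\}.
\]
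\end{lemma}
\begin{proof}
Let $A:=\{q<(1-\zeta)p\}$. By (\ref{eq:level}), $g(A)\le q(A)\le p(A)\le\tau/\zeta$. A draft $y\in A$ is posted whenever all the other drafts lie outside $A$. So $q(y)\ge g(y)\phi'(g(A))$, which is at least $(1-\zeta)d\,g(y)$ for small $\tau$.

Let $A':=\{q>(1+\zeta)p\}$. By (\ref{eq:level}) and Jensen's inequality, $g(A')^d\le\E[g(A')^D]=q(A')\le2\tau/\zeta$. A draft $y\in A'$ is posted only if all the other drafts lie in $A'$. So $q(y)\le g(y)\phi'(1-g(A'))$, which is at most $(1-\rho/2)g(y)$ for small $\tau$.
\end{proof}

\begin{lemma}\label{lem:extinct}
There is an integer $m$, depending only on $\delta$ and $d$, such that for all large $N$, every regulated path and every $y$,
\[
\sum_{t=1}^T\Pb\big[0<Nq_t(y)\le(1-\delta/2)L\big]\le m\,T^{1-\delta/4}.
\]
\end{lemma}
\begin{proof}
Extend the path beyond $T$ in any way. Define $A_1:=N$ and $A_{j+1}:=N\big(1-(1-1/N)^{\lceil dA_j\rceil}\big)$. We claim that for all $t$ and $j$,
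\begin{equation}\label{eq:ancestors}
\Pb[q_{t+j}(y)=0\,|\,\F_t]\ge(1-q_t(y))^{A_j}.
\end{equation}
For $j=1$, the right-hand side is the probability that the training sample misses $y$. Assume the claim for $j$ and let $J:=\lceil dA_j\rceil$. By (\ref{eq:cap}) and Jensen's inequality, $1-q_{t+1}(y)\ge(1-g_{t+1}(y))^d$. Hence
\[
\Pb[q_{t+j+1}(y)=0\,|\,\F_t]\ge\E\big[(1-g_{t+1}(y))^J\,\big|\,\F_t\big].
\]
The right-hand side is the probability that $J$ uniform picks from the training sample all miss $y$. Let $U$ be the number of distinct sample points picked, so that $\E U=A_{j+1}$. Given $U$, the picks miss $y$ with probability $(1-q_t(y))^U$. Jensen's inequality now gives (\ref{eq:ancestors}) for $j+1$.

As $N\to\infty$, $A_j/N\to a_j$, where $a_1=1$ and $a_{j+1}=1-e^{-da_j}$. This sequence decreases to $\theta$. Fix $m$ with $a_m(1-\delta/2)<\theta(1-\delta/4)$. Since $L=o(N)$, for large $N$ the bound (\ref{eq:ancestors}) with $j=m$ is at least $T^{-1+\delta/4}$ whenever $Nq_t(y)\le(1-\delta/2)L$. The sum in the lemma is therefore at most
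\[
T^{1-\delta/4}\sum_t\Pb[q_t(y)>0,\ q_{t+m}(y)=0].
\]
Extinction is permanent, so at most $m$ of these last events occur on any path.
\end{proof}

We can now prove the theorem, starting with its second statement.

\medskip
\begin{proof}
\emph{Part 1 (Lower bound):} Let $y\in\Tail(1-\delta)$. Outside the event in Lemma \ref{lem:extinct}, either $q_t(y)=0$ or $q_t(y)\ge(1+\delta/2)p(y)$. In both cases $|q_t(y)-p(y)|\ge\delta p(y)/2$. Summing over $y$ and $t$ gives
\[
\frac1T\sum_{t=1}^T\E\Delta_t\ge\frac\delta4\big(1-mT^{-\delta/4}\big)\,p(\Tail(1-\delta)).
\]

\emph{Part 2 (Popular styles are rarely depleted):} From now on we consider the equilibrium path and assume $p(\Tail(1+\delta))\to0$. Choose $\zeta\in(0,\delta/4)$ so small that $d':=(1-\zeta)d>1$ and the positive root of $\theta'=1-e^{-d'\theta'}$ satisfies
\[
\theta'(1-2\zeta)(1+\delta)\ge(1+\delta/2)\theta.
\]
Take any $\tau$ small enough for Lemma \ref{lem:local}, and let $S$ be the first $t$ with $\Delta_t>\tau$.

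Let $\mathcal H:=\X\setminus\Tail(1+\delta)$. Fix $y\in\mathcal H$ and write $\mu_t:=Nq_t(y)$ and $n_t:=Ng_t(y)$. On $\{S>t+1\}$, Lemma \ref{lem:local} gives
\[
e^{-\theta'\mu_{t+1}}\le e^{-\theta'(1-\zeta)\mu_0}+e^{-\theta'd'n_{t+1}}.
\]
Since $n_{t+1}$ is conditionally binomial, $\E[e^{-\theta'd'n_{t+1}}|\F_t]=(1-\theta'q_t(y))^N\le e^{-\theta'\mu_t}$. Therefore
\[
e^{-\theta'\mu_t}\mathbf 1[S>t]+(T-t)e^{-\theta'(1-\zeta)\mu_0},\qquad0\le t\le T,
\]
is a nonnegative supermartingale. Call $y$ \emph{depleted} if $\mu_t<\zeta\mu_0$ for some $t\le T$ with $t<S$. The maximal inequality and $\mu_0>(1+\delta)L$ give
\begin{equation}\label{eq:depleted}
\Pb[y\text{ is depleted}]\le(T+1)e^{-\theta'(1-2\zeta)\mu_0}\le2e^{-\delta\theta Np(y)/4}\le2T^{-\delta/4}.
\end{equation}
Let $\mathcal B$ be the union of $\Tail(1+\delta)$ and the depleted styles. Then $\E\,p(\mathcal B)\to0$.

\emph{Part 3 (Training errors are uniformly small):} For any finite set $E$ determined by $\F_{t-1}$, the Cauchy--Schwarz inequality gives
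\[
\E[\eps_t\,|\,\F_{t-1}]\le q_{t-1}(E^c)+\tfrac12\sqrt{|E|/N}.
\]
For $t=1$ take $E=\mathcal H$, which has at most $N/L$ elements. For $t\ge2$ take the support of $g_1$, which carries all of $q_{t-1}$. Its expected size is at most $N/L+Np(\Tail(1+\delta))=o(N)$. By McDiarmid's inequality, $\eps_t$ exceeds its conditional mean by $r$ with probability at most $e^{-2Nr^2}$. Since $\log T=o(N)$, a union bound shows that $\max_{t\le T}\eps_t\to0$ in probability.

\emph{Part 4 (The distortion stays small):} Choose $\eps>0$ with $\rho\tau(\zeta\tau-2\eps)\ge\eps$. With probability tending to one, $p(\mathcal B)\le\eps$ and $\max_{t\le T}\eps_t\le\eps$. Suppose that this happens and that $t:=S\le T$.

Let $A:=\{q_t<p\}$ and $s:=g_t(A)$. By (\ref{eq:level}), $\tau<\Delta_t=p(A)-\phi(s)$. Hence $p(A)>\tau$ and $1-s>\tau$. Outside $\mathcal B$ we have $q_{t-1}\ge\zeta p$, so
\[
s\ge q_{t-1}(A)-\eps\ge\zeta(\tau-\eps)-\eps\ge\zeta\tau-2\eps.
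\]
It follows that
\[
\Delta_t\le p(A)-s-\rho s(1-s)\le\Delta_{t-1}+\eps-\rho\tau(\zeta\tau-2\eps)\le\tau,
\]
a contradiction. Thus $\Pb[S\le T]\to0$. Since $\tau$ can be arbitrarily small, $\max_{t\le T}\Delta_t\to0$ in probability. For $y\in\mathcal H$, (\ref{eq:depleted}) gives $\Pb[q_T(y)=0]\le\Pb[S\le T]+2T^{-\delta/4}\to0$.

\emph{Part 5 (Rare styles die):} Fix $y\in\Tail(1-\delta)$ and define $\mu_t,n_t$ as before. Let $L':=(1-3\delta/4)L\ge(1+\zeta)\mu_0$ and $e_t:=\E[(\mu_t-L')_+\mathbf 1[S>t]]$. On $\{S>t+1\}$, Lemma \ref{lem:local} gives
\[
(\mu_{t+1}-L')_+\le(1-\rho/2)(\mu_t-L')_++|n_{t+1}-\mu_t|.
\]
We have $\E[|n_{t+1}-\mu_t|\,|\,\F_t]\le\sqrt{\mu_t}$. By Jensen's inequality,
\[
e_{t+1}\le(1-\rho/2)e_t+\sqrt{L'+e_t}\le(1-\rho/4)e_t+\sqrt L+1/\rho.
\]
Since $e_0=0$, we get $e_t=O(\sqrt L)$ uniformly in $t$ and $y$. By Markov's inequality, $\Pb[\mu_t>(1-\delta/2)L,\ S>t]=O(L^{-1/2})$. Extinction is permanent, so Lemma \ref{lem:extinct} yields
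\[
\Pb[q_T(y)>0]\le\frac1T\sum_{t=1}^T\Pb[q_t(y)>0]\le mT^{-\delta/4}+O(L^{-1/2})+\Pb[S\le T].
\]
The right-hand side tends to zero and does not depend on $y$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}
\begin{proof}
We first show that
\begin{equation}\label{eq:major}
g\prec g'\text{ and }f\in\Sel(g')\quad\Longrightarrow\quad Q(g)\prec f.
\end{equation}
Let $q:=Q(g)$, and write $s_j(\cdot)$ for the sum of the $j$ smallest coordinates. Applying (\ref{eq:cap}) to the $j$ smallest coordinates of $g'$ gives $s_j(f)\le\phi(s_j(g'))\le\phi(s_j(g))$. If $j$ is the size of a sublevel set $A$ of $q$, then (\ref{eq:level}) gives
\[
s_j(q)=\phi(g(A))\ge\phi(s_j(g))\ge s_j(f).
\]
These sizes include $0$ and $|\X|$. Between two consecutive ones, $s_j(q)$ is affine in $j$ while $s_j(f)$ is convex. So $s_j(q)\ge s_j(f)$ for all $j$, which proves (\ref{eq:major}).

We use the following theorem of \citet{rinott}: if $\psi$ is Schur-convex and $\hat g$ is the empirical distribution of $N$ independent samples from $q$, then $q\mapsto\E_q\psi(\hat g)$ is Schur-convex.

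Set $J_{T+1}:=0$ and $J_t(q):=\ell_t(q)+\E_qJ_{t+1}(Q(\hat g))$. If $J_{t+1}$ is Schur-convex, then so is $J_{t+1}\circ Q$, by (\ref{eq:major}) with $f=Q(g')$. Rinott's theorem then shows that $J_t$ is Schur-convex. By (\ref{eq:major}) with $g'=g$, the choice $Q(g)$ minimizes every $J_t$ over $\Sel(g)$. Hence the $J_t$ solve the regulator's Bellman equation, and the equilibrium choice is optimal in every period.
\end{proof}

\subsection{Proof of Proposition \ref{prop:zipf}}
\begin{proof}
Since $L/N\to0$, for each fixed $z>0$ we have
\[
p(\Tail(z))\sim\frac{p_0^{1/\beta}}{\beta-1}\Big(\frac{zL}N\Big)^{1-1/\beta}\to0.
\]
So the first part of Theorem \ref{thm:threshold} applies for every $\delta$. It shows that the expected demand for surviving styles in $\Tail(1-\delta)$ is $o(p(\Tail(1-\delta)))$.

On $\{S>T\}$, every extinct style outside $\Tail(1+\delta)$ is depleted. For large $N$, the function $xe^{-\delta\theta x/4}$ is decreasing on $[L,\infty)$. By (\ref{eq:depleted}), the expected demand for depleted styles is therefore at most $2|\mathcal H|(L/N)T^{-\delta/4}$. Since $|\mathcal H|=O((N/L)^{1/\beta})$, this is $o((L/N)^{1-1/\beta})$.

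By Markov's inequality, with probability tending to one the demand for extinct styles lies between $(1-\delta)\,p(\Tail(1-\delta))$ and $(1+\delta)\,p(\Tail(1+\delta))$. Since $\delta$ is arbitrary, the claim follows.
\end{proof}

\end{document}
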